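# A Complete Criterion for Front-door-like Adjustment with Limited Graph Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment and an outcome share an unobserved cause, the causal effect can sometimes be recovered from post-treatment variables, but the right formula depends on the causal graph. Shah, Shanmugam and Kocaoglu (2023) showed that the graph can be replaced by the list of the treatment's children together with three conditional independence statements. Their condition is only sufficient. Under the same side information, we determine exactly which sets of conditional independence statements identify the effect. We give a testable criterion and a weighting formula that is valid whenever the criterion holds, including in graphs where no front-door formula is valid. Whenever the criterion fails, we construct two faithful models that satisfy all the observed independences, have the same distribution, and have different effects. Finally, we show that deciding identifiability is coNP-hard if conditional dependences may be used as well.

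## 1 Introduction

Many empirical questions concern the distribution $P(y\mid do(t))$ of an outcome $Y$ after a treatment $T$ is set to $t$. If $T$ and $Y$ have a common unobserved parent, covariate adjustment cannot recover this distribution. For suitable mediators $\mathbf Z$, it is instead given by the front-door formula (Pearl, 1995)

$$\mathrm{FD}_{\mathbf Z}(y\mid t)=\sum_{\mathbf z}P(\mathbf z\mid t)\sum_{t'}P(y\mid t',\mathbf z)P(t').$$

Choosing $\mathbf Z$ ordinarily requires the causal graph. Shah et al. (2023) need only know that $T$ is an ancestor of $Y$, that the two are confounded, and that the set of children of $T$ is $\mathbf B$. Their main theorem states that if $\mathbf Z=\mathbf Z^{(i)}\cup\mathbf Z^{(o)}$ satisfies

$$\mathbf B\perp Y\mid T,\mathbf Z,\qquad \mathbf Z^{(i)}\perp T,\qquad \mathbf Z^{(o)}\perp T\mid \mathbf B,\mathbf Z^{(i)},\tag{1}$$

then the effect equals both $\mathrm{FD}_{\mathbf Z}$ and $\mathrm{FD}_{\mathbf B\cup\mathbf Z^{(i)}}$. If no such set exists, the theorem does not say whether other tests or another formula would succeed. This leaves the following question: *given this side information, which conditional independence statements determine the causal effect?*

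**Contributions.** We answer this question exactly. Theorem 1 gives a criterion and an identification formula. Theorem 2 shows that every set of independence statements that determines the effect, by any formula, implies our criterion. It follows that knowing only some of the children is never enough, which settles a question of Shah et al. (2023) for criteria based on independences. Theorem 3 obtains their second formula under strictly weaker hypotheses and, like their theorem, needs no structure learning. Theorem 4 shows that the problem becomes coNP-hard when dependences may also be used.

### 1.1 Related Work

**Identification with a known graph.** Tian and Pearl (2002) identify the effect when no bidirected path joins $T$ to one of its children, and Bhattacharya et al. (2022) give weighted forms of that estimand. Theorem 1 shows when such weights can be found without the graph. Wu and Robeva (2026) weaken Pearl's front-door criterion, and Freni et al. (2026) characterize the graphs in which the front-door formula is valid.

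**Identification from an equivalence class.** For partial ancestral graphs (PAGs), complete results are known for covariate adjustment (Perković et al., 2018), general identification (Jaber et al., 2019) and front-door adjustment (van der Zander et al., 2026). Venkateswaran and Perković (2024) add knowledge of edge marks to a PAG, and Wang and Zhou (2026) show that deriving all consequences of such knowledge is NP-hard. These approaches do not identify the effect in our setting (Section 3.4). We borrow the ordering of PAG buckets from Jaber et al. (2018).

**Identification from tests and side information.** Entner et al. (2013) and Shah et al. (2022) give tests for back-door adjustment. Bhattacharya and Nabi (2022) test the front-door model through Verma constraints, which we do not use. The closest work is Shah et al. (2023). We take from it the setting and the idea that the edge $T\leftrightarrow Y$ exposes paths into $T$. We know of no earlier completeness result in that setting.

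## 2 Preliminaries and Problem Formulation

**Notations.** Capital letters denote variables, bold letters denote sets, and lower-case letters denote values. The set $\mathrm{An}(\cdot)$ of ancestors includes its arguments. A set is *ancestral* if it contains the ancestors of its members. A *district* is a connected component of the bidirected edges.

**Semi-Markovian models.** A model consists of observed variables $\mathbf V$, mutually independent latent variables without parents, and a conditional distribution for each observed variable given its parents. Its acyclic graph $\mathcal G$ on $\mathbf V$ has $U\to V$ if $U$ is a parent of $V$, and $U\leftrightarrow V$ if they share a latent parent. Both edges may be present.

Throughout, variables take finitely many values, and the observational distribution $P$ of every model is strictly positive and faithful to its graph. Thus $\perp$ denotes both conditional independence and d-separation.

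### 2.1 Side information

Fix $T$, $Y$ and $\mathbf B$. The assumptions are those of Shah et al. (2023).

**Assumption 1.** $T\in\mathrm{An}(Y)$.

**Assumption 2.** $\mathcal G$ contains $T\leftrightarrow Y$.

**Assumption 3.** The children of $T$ are exactly the members of $\mathbf B$.

A graph or model satisfying all three is *admissible*. Unless stated otherwise, a "child" is a member of $\mathbf B$.

**Definition 1.** A set $\mathcal L$ of conditional independence statements on $\mathbf V$ is *identifying* if any two admissible models that satisfy $\mathcal L$ and have the same $P$ also have the same $P(y\mid do(t))$.

For example, (1) is identifying. The definition places no restriction on how the effect is computed from $P$.

### 2.2 What the independences reveal

For distinct $U,V$, write $U\sim V$ if no subset of $\mathbf V\setminus\{U,V\}$ separates them. We say that $W$ lies *between* $U$ and $V$ if $U\sim W\sim V$ and some set containing $W$ separates $U$ from $V$.

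The PAG is determined by the independences and has an edge for each pair $U\sim V$ (Appendix A). A path in it is *possibly directed* if none of its arrowheads points back toward the start. Let $\mathbf A$ consist of $Y$ and all vertices with a possibly directed path to $Y$.

The edges $\circ\!\!-\!\!\circ$ split $\mathbf A$ into connected components, called *buckets*. Order them as $\mathbf K_1,\dots,\mathbf K_k$ so that every edge between two buckets has an arrowhead at the later one. Such an order exists by Lemma 3. Put $\mathbf E_i=\mathbf K_1\cup\dots\cup\mathbf K_{i-1}$.

## 3 A Complete Criterion for Front-door-like Adjustment

### 3.1 The criterion, the formula and completeness

Let

$$\mathbf M=\{V:\ V\sim T,\ \text{and either } V\in\mathbf B \text{ or } V\sim C\text{ for some }C\in\mathbf B\}.$$

**Definition 2.** A variable $W$ is *ambiguous* if $W\in\mathbf M\cap\mathbf A$ and $W\sim Y$. A *route* is a sequence $T=V_0,V_1,\dots,V_r,V_{r+1}=Y$ with $r\ge1$ such that, for each $1\le i\le r$:

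- $V_i\notin\{T,Y\}$, and $V_i$ lies between $V_{i-1}$ and $V_{i+1}$;
- at most one of $V_i\sim T$ and $V_i\sim Y$ holds.

Informally, an ambiguous variable could be either a mediator confounded with a child, or a common cause of $T$, a child and $Y$. A route shows that $T$ reaches $Y$ without the help of ambiguous variables.

**Definition 3 (The criterion).** An admissible graph *meets the criterion* if both of the following hold.

- **(C1)** $Y\notin\mathbf B$, and $C\not\sim Y$ for every $C\in\mathbf B$.
- **(C2)** Either no variable is ambiguous, or exactly one is ambiguous and there is no route.

For each bucket, define

$$\mathbf N_i=\begin{cases}\mathbf K_i\cap\mathbf M&\text{if }\ \mathbf K_i\perp \mathbf E_i\cap\mathbf B\mid \mathbf E_i\setminus\mathbf B,\\ \mathbf K_i&\text{otherwise.}\end{cases}\tag{2}$$

The first case includes $\mathbf E_i\cap\mathbf B=\emptyset$. All of these objects are computed from $P$ and $\mathbf B$ alone. The following theorem is proved in Appendix B.

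**Theorem 1 (Identification formula).** *If the graph of an admissible model meets the criterion, then*

$$P(y\mid do(t))=\sum_{t',\,\mathbf a}P(t',\mathbf a,y)\prod_{i=1}^k\frac{P(\mathbf n_i\mid t,\mathbf e_i)}{P(\mathbf n_i\mid t',\mathbf e_i)}.\tag{3}$$

*Here $\mathbf a$ ranges over the values of $\mathbf A\setminus\{T,Y\}$, and $\mathbf n_i,\mathbf e_i$ are the corresponding values of $\mathbf N_i$ and $\mathbf E_i\setminus\{T\}$. A factor with $\mathbf N_i=\emptyset$ equals $1$.*

The converse is proved in Appendix D.

**Theorem 2 (Completeness).** *Suppose an admissible graph $\mathcal G$ does not meet the criterion. Then there are two admissible models with binary observed variables that have the same observational distribution, satisfy every independence entailed by $\mathcal G$, and have different causal effects.*

*Consequently, a set $\mathcal L$ of independence statements is identifying if and only if every admissible graph satisfying $\mathcal L$ meets the criterion.*

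Thus Theorem 1 applies whenever any valid theorem of the form "if there are sets satisfying these independences, then the effect is identified" applies.

For (1), this can be seen directly. Its first statement gives (C1). An ambiguous variable lies between a child and $Y$ by Lemma 3(b), so it belongs to $\mathbf Z$ by Fact 1(d). But (1) separates every member of $\mathbf Z$ from $T$, so no variable is ambiguous.

**Corollary 1.** *(a) The statement $\mathbf B\perp Y\mid T,\mathbf Z$ alone need not be identifying, even on five variables. (b) If Assumption 3 is weakened to say that $\mathbf B$ is a subset of the children of $T$, then no set of independence statements consistent with the assumptions is identifying.*

The proof of Theorem 1 of Shah et al. (2023) shows that the statement in (a) makes the effect identifiable once the graph is given. Those authors also note that the formula varies with the graph. Part (a) adds that even the full observational distribution may be unable to select the formula.

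### 3.2 A sequential front-door condition

Theorem 1 uses the PAG. The next result, proved in Appendix E, weakens (1) without using it. It also drops Assumption 1 and needs only a superset of the children.

**Theorem 3 (A sequential front-door condition).** *Suppose Assumption 2 holds. Let $\mathbf B,\mathbf Z_0,\dots,\mathbf Z_\ell$ be disjoint subsets of $\mathbf V\setminus\{T,Y\}$, where $\mathbf B$ contains every child of $T$. Write $\mathbf Z_{<j}=\mathbf Z_0\cup\dots\cup\mathbf Z_{j-1}$. Suppose that $\mathbf Z_0\perp T$, that $\mathbf B\perp Y\mid T,\mathbf Z_{<\ell+1}$, and that for each $1\le j\le\ell$,*

$$\mathbf Z_j\perp T\mid\mathbf B,\mathbf Z_{<j}\qquad\text{or}\qquad\mathbf Z_j\perp\mathbf B\mid T,\mathbf Z_{<j}.\tag{4}$$

*Then $P(y\mid do(t))=\mathrm{FD}_{\mathbf B\cup\mathbf Z_0}(y\mid t)$.*

Condition (1) is the case $\ell=1$ with the first alternative in (4).

### 3.3 Algorithm and complexity

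**Algorithm 1.**

1. Learn the PAG, for instance by the FCI algorithm (Zhang, 2008). No side information is used in this step.
2. Read off $\mathbf A$, $\mathbf M$ and the ordered buckets. Report failure unless (C1) and (C2) hold.
3. Run the test (2) once for each bucket and return (3).

Step 2 takes polynomial time. The relation "between" describes the unshielded non-colliders of the PAG. A route is then found by a graph search over ordered pairs, moving from $(U,W)$ to $(W,V)$ whenever Definition 2 allows $W$ between $U$ and $V$.

Theorem 2 concerns independences. One could also try to exploit the statements that fail to hold. This can identify further effects, but at a computational cost, as we prove in Appendix F.

**Theorem 4 (Hardness with dependences).** *The following problem is coNP-hard, even for $|\mathbf B|=4$. Given an admissible graph $\mathcal G$, decide whether $P$ determines the effect among the admissible models whose independences are exactly those of $\mathcal G$.*

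Independence queries can be answered from $\mathcal G$ in polynomial time. So, unless NP = coNP, the positive instances cannot be characterized by certificates of polynomial size that are verified in polynomial time using such queries.

### 3.4 Relation to PAG-based algorithms

Adding $T\to Y$ to an admissible graph changes no ancestor relation, and any collider path using the new edge can use $T\leftrightarrow Y$ instead. By Fact 1, the maximal ancestral graph is unchanged. But the effect is not identifiable when both $T\to Y$ and $T\leftrightarrow Y$ are present.

Hence a method that is sound for every graph with a given PAG, or even with a given maximal ancestral graph, fails on every admissible graph. This explains the zero success rate that Shah et al. (2023) report for the algorithm of Jaber et al. (2019).

## 4 Examples

Each graph below also contains $T\leftrightarrow Y$. Each meets the criterion, and none has a set satisfying (1).

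**An observed confounder of treatment and mediator.** Take $T\to C\to X\to Y$ and $T\leftarrow L\to X$. A set $\mathbf Z$ with $C\perp Y\mid T,\mathbf Z$ must contain $X$ and $L$. Since $L\sim T$, (1) fails. Theorem 3 applies with $\mathbf Z_0=\emptyset$, $\mathbf Z_1=\{L\}$ and $\mathbf Z_2=\{X\}$.

**A mediator confounded with a child.** Take $T\to C\to W\to Y$ and $C\leftrightarrow W$. Here $\mathbf Z$ must contain $W$, and $W\sim T$. The variable $W$ is the only ambiguous one, and there is no route. The weight in (3) is $P(c,w\mid t)/P(c,w\mid t')$.

**No valid front-door formula.** Take

$$T\to C_1\to X_1\to L\to X_2\to C_2\to X_3\to Y,\qquad T\to C_2,\qquad T\leftrightarrow L.$$

Here $\mathbf M=\{C_1,C_2\}$ and no variable is ambiguous. The weight in (3) equals

$$\frac{P(c_1\mid t)\,P(c_2\mid t,x_2)}{P(c_1\mid t')\,P(c_2\mid t',x_2)}.$$

When $T\leftrightarrow Y$ is present, $\mathrm{FD}_{\mathbf Z}$ is valid for a graph only if $\mathbf Z$ meets every directed path from $T$ to $Y$ and has no open back-door path from $T$ (Freni et al., 2026, Theorem 4.10 and the discussion after it). The first requirement forces $C_2$ or $X_3$ into $\mathbf Z$, and both violate the second. So no front-door formula is valid here, even with the graph in hand.

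## 5 Conclusion and Discussion

Under the side information of Shah et al. (2023), (C1) and (C2) describe exactly what conditional independence statements can guarantee, and (3) computes the effect in all such cases.

The results hold at the population level and rely on faithfulness. We have not studied finite-sample behavior, and Algorithm 1 inherits the cost and the testing errors of learning a PAG. Theorem 3 avoids that step but is only a sufficient condition. Completeness is relative to independence statements: dependences or Verma constraints may identify more. Finding tractable ways to use them is a natural next problem.

# Appendix

## A Preliminaries about ancestral graphs

A *collider path* is a path whose interior vertices are all colliders. A single edge counts as one. Two vertices are *linked in* $\mathbf U$ if a collider path inside $\mathbf U$ joins them. A walk between distinct vertices with colliders at all interior positions can be shortened to a collider path, so exhibiting such a walk suffices.

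An *inducing path* between $U$ and $V$ is a collider path inside $\mathrm{An}(U,V)$. By acyclicity, it has an arrowhead at $U$ unless $U\in\mathrm{An}(V)$.

The *maximal ancestral graph* (MAG) $\mathcal M$ of $\mathcal G$ has one edge for each pair $U\sim V$. The edge is $U\to V$ if $U\in\mathrm{An}(V)$, and $U\leftrightarrow V$ if neither is an ancestor of the other. The PAG keeps the marks common to all MAGs with the same separations and shows the other marks as circles. An asterisk stands for any mark.

**Fact 1** (Richardson and Spirtes, 2002; Richardson, 2003).

- (a) Two vertices of an ancestral set $\mathbf U$ are d-connected given the rest of $\mathbf U$ if and only if they are linked in $\mathbf U$.
- (b) $U\sim V$ if and only if an inducing path joins them.
- (c) $\mathcal G$ and $\mathcal M$ have the same separations and the same ancestor relations.
- (d) Let $U\sim W\sim V$, where $U\ne V$ and $U\not\sim V$. If $W\in\mathrm{An}(U,V)$, then $W$ lies in every set separating $U$ from $V$. Otherwise it lies in none, and $(U,W,V)$ is a collider in $\mathcal M$.

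By (a) and (c), being linked in an ancestral set means the same in $\mathcal G$ and in $\mathcal M$. A collider path is *minimal* if no proper subsequence of its vertices forms a collider path with the same endpoints.

**Fact 2** (Zhao et al., 2005). Two MAGs have the same separations if and only if they have the same adjacencies and the same minimal collider paths. In particular, the arrowheads at the interior vertices of a minimal collider path appear in the PAG.

**Fact 3** (Zhang, 2008, Lemma A.1; Maathuis and Colombo, 2015, Lemma 7.5). In a PAG:

- (a) if $U\ast\!\!\to V\circ\!\!-\!\!\ast\,W$ for distinct $U,V,W$, then $U\ast\!\!\to W$;
- (b) if there is a possibly directed path from $U$ to $V$, then there is no edge $V\ast\!\!\to U$.

**Fact 4** (Tian and Pearl, 2002). Fix an ancestral set $\mathbf A\ni T$ and a topological order on it, and let $\mathrm{pre}(V)$ be the set of predecessors of $V$. Let $\mathbf D_V$ be the district of $V$ in $\mathcal G[\mathrm{pre}(V)\cup\{V\}]$, and put $\mathbf F_V=\mathbf D_V\cup\mathrm{Pa}(\mathbf D_V)$. Then $f_V=P(V\mid\mathrm{pre}(V))$ is a function of $\mathbf F_V$ only. If the district $\mathbf S$ of $T$ in $\mathcal G[\mathbf A]$ contains no child of $T$, then the law of $\mathbf A\setminus\{T\}$ under $do(t)$ is

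$$\prod_{V\in\mathbf A\setminus\mathbf S}f_V\big|_{T=t}\ \sum_{t'}\prod_{V\in\mathbf S}f_V\big|_{T=t'}.$$

Note that $\mathbf F_V\setminus\{V\}$ is the set of vertices linked to $V$ in $\mathrm{pre}(V)\cup\{V\}$. Any two members of $\mathbf F_V$ are linked in that set.

**Fact 5** (Meek, 1995). For a DAG with fixed finite state spaces, almost every choice of conditional probabilities gives a faithful distribution.

## B Identification formula

We first state three lemmas about an admissible graph. They are proved in Appendix C.

Call $V$ *attached* to a child $C$ if $V=C$, or if a bidirected path of $\mathcal G$ inside $\mathrm{An}(V)$ joins $C$ to $V$. An attached variable is a descendant of $T$, and it belongs to $\mathbf M$ by Fact 1(b).

**Lemma 1.** *Suppose $V\sim T$, $V\neq Y$, and $V$ is not attached. Then $V\sim Y$. If also $V\notin\mathrm{An}(T)$, then a bidirected path of $\mathcal G$ inside $\mathrm{An}(T,V)$ joins $T$ to $V$.*

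**Lemma 2.** *Suppose (C1) holds.*

- *(a) Every route is a directed path in $\mathcal M$, and its vertex $V_1$ is attached.*
- *(b) If there is no route, then some ambiguous variable is attached and is an ancestor of $Y$.*

**Lemma 3.** *Write $\mathbf U_i=\mathbf E_i\cup\mathbf K_i$.*

- *(a) A bucket order exists, and each $\mathbf U_i$ is ancestral.*
- *(b) If $V$ is linked to $Y$ in $\mathbf A$, then $V\sim Y$. If $W\in\mathbf A$ and $U\sim W\sim Y$, where $U\ne Y$ and $U\not\sim Y$, then $W$ lies between $U$ and $Y$.*
- *(c) If $U\in\mathbf E_i$ is linked in $\mathbf U_i$ to some member of $\mathbf K_i$, then for every $V\in\mathbf K_i$ it is linked to $V$ in every ancestral set containing $\mathbf E_i\cup\{V\}$.*
- *(d) If $V,V'\in\mathbf K_i$ are linked in $\mathbf U_i$ and $V\not\sim V'$, then $\mathbf K_i$ lies in a single district of $\mathcal G[\mathbf A]$.*

### Proof of Theorem 1

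By Lemma 3(a), some topological order of $\mathcal G[\mathbf A]$ lists the buckets in turn. Fix such an order and use the notation of Fact 4.

**Step 1: a formula in terms of the graph.** The district $\mathbf S$ contains $Y$. Every member of $\mathbf S\cup\mathrm{Pa}(\mathbf S)$ other than $Y$ is linked to $Y$ in $\mathbf A$. By Lemma 3(b) and (C1), this set contains no child. Hence

$$\mathbf F_V\cap\mathbf B\ne\emptyset\ \Longrightarrow\ V\notin\mathbf S,\tag{5}$$

and Fact 4 gives

$$P(y\mid do(t))=\sum_{t',\mathbf a}P(t',\mathbf a,y)\prod_{V\in\mathbf A\setminus\mathbf S}\rho_V,\qquad\text{where }\ \rho_V=\frac{f_V|_{T=t}}{f_V|_{T=t'}}.\tag{6}$$

If $V\notin\mathbf S$ and $\mathbf D_V$ contains no child, then $T\notin\mathbf F_V$, and so $\rho_V=1$.

**Step 2: every $V\in\mathbf M\cap\mathbf A$ is attached.** By (C1), $V\ne Y$. If $V\not\sim Y$, apply Lemma 1. Otherwise $V$ is ambiguous. By (C2) it is then the only ambiguous variable and there is no route, so Lemma 2(b) applies. In particular, $\mathbf D_V$ contains a child.

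**Step 3: one bucket at a time.** Fix $i$ and drop it from the notation. By (6), it suffices to prove

$$\prod_{V\in\mathbf K\setminus\mathbf S}\rho_V=\frac{P(\mathbf n\mid t,\mathbf e)}{P(\mathbf n\mid t',\mathbf e)}.\tag{7}$$

*Case 1: the independence in (2) fails.* Then $P(\mathbf K\mid\mathbf E)=\prod_{V\in\mathbf K}f_V$ depends on $\mathbf E\cap\mathbf B$. So some child $C\in\mathbf E$ lies in $\mathbf F_V$ for some $V\in\mathbf K$. By Lemma 3(c), $C\in\mathbf F_V$ for every $V\in\mathbf K$. By (5), $\mathbf K\cap\mathbf S=\emptyset$. Since $\mathbf E$ is ancestral, it contains $T$. As $\mathbf N=\mathbf K$, (7) follows.

*Case 2: the independence in (2) holds.* By weak union and Fact 1(a), no $\mathbf F_V$ with $V\in\mathbf K$ meets $\mathbf E\cap\mathbf B$. We claim that

$$V\in\mathbf K\ \text{ and }\ \mathbf D_V\cap\mathbf B\neq\emptyset\quad\Longrightarrow\quad\mathbf F_V\cap\mathbf K\subseteq\mathbf N\cup\{T\}.\tag{8}$$

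To prove this, take $C\in\mathbf D_V\cap\mathbf B$. Then $C\in\mathbf K$ and $T\in\mathbf F_V$. If $T\in\mathbf E$, the PAG contains $T\ast\!\!\to C$, and Fact 3(a) gives $T\sim U$ for every $U\in\mathbf K$. There are two possibilities.

- *$\mathbf K$ does not lie in a single district of $\mathcal G[\mathbf A]$.* By Lemma 3(d), any two members of $\mathbf F_V\cap\mathbf K$ are related by $\sim$. This set contains $C$, and it contains $T$ unless $T\in\mathbf E$. So each of its members other than $T$ belongs to $\mathbf M$.
- *$\mathbf K$ lies in a single district.* That district contains $C$, so it is not $\mathbf S$. Hence $T\in\mathbf E$ and $Y\notin\mathbf K$. Each $U\in\mathbf K$ satisfies $U\sim T$ and $U\notin\mathrm{An}(T)$. If $U$ were not attached, Lemma 1 would place it in $\mathbf S$. So $\mathbf K\subseteq\mathbf M$.

This proves (8). Together with Step 2 and (5), it shows that

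$$\mathbf N=\{V\in\mathbf K:\mathbf D_V\cap\mathbf B\ne\emptyset\}\subseteq\mathbf K\setminus\mathbf S.$$

The left side of (7) is therefore $\prod_{V\in\mathbf N}\rho_V$.

Each $V\in\mathbf N$ is a descendant of $T$, so it follows $\mathbf E\cup\{T\}$ in the order. By (8), $f_V=P(V\mid\mathbf N\cap\mathrm{pre}(V),T,\mathbf E)$. The chain rule gives $\prod_{V\in\mathbf N}f_V=P(\mathbf N\mid T,\mathbf E)$, which proves (7). ∎

## C Proofs of Lemmas 1–3

**Proof of Lemma 1.** Take an inducing path between $T$ and $V$. Suppose it starts with $T\to C$. Then $C\in\mathrm{An}(V)$, so the path lies in $\mathrm{An}(V)$ and has an arrowhead at $V$. Its part after $C$ is then bidirected, so $V$ is attached, contrary to hypothesis.

The path therefore has an arrowhead at $T$. Prepending $Y\leftrightarrow T$ links $Y$ and $V$ in $\mathrm{An}(Y,V)$, because $T\in\mathrm{An}(Y)$. Thus $V\sim Y$. If $V\notin\mathrm{An}(T)$, the path also has an arrowhead at $V$, so it is bidirected. ∎

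**Proof of Lemma 2.** (a) We have $V_1\sim T$ and $V_1\not\sim Y$. By Lemma 1, $V_1$ is attached, so $T\in\mathrm{An}(V_1)$. By Fact 1(d), $V_i\in\mathrm{An}(V_{i-1},V_{i+1})$. By induction and acyclicity, $V_i\in\mathrm{An}(V_{i+1})$ for every $i$.

(b) Take a directed path from $T$ to $Y$ in $\mathcal G$. Let $X$ be its first interior vertex with $X\sim Y$. Such a vertex exists because $Y\notin\mathbf B$. By (C1), $X$ is not a child. So its predecessor $X'$ is an interior vertex, and $X'\not\sim Y$.

Suppose $X\not\sim T$. Choose a shortest subsequence $T=V_0,\dots,V_r=X$ of the path with $V_{i-1}\sim V_i$ for all $i$, and put $V_{r+1}=Y$. Then $r\ge2$, and $V_i\not\sim Y$ for $1\le i<r$. Together with minimality, this gives $V_{i-1}\not\sim V_{i+1}$ for $1\le i\le r$. Since $V_i\in\mathrm{An}(V_{i+1})$, Fact 1(d) shows that the sequence is a route. This is a contradiction, so $X\sim T$.

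If $X$ were not attached, Lemma 1 would give a walk $X'\to X\leftrightarrow\cdots\leftrightarrow T\leftrightarrow Y$ inside $\mathrm{An}(Y)$, contradicting $X'\not\sim Y$. So $X$ is attached and belongs to $\mathbf M$. As $X\in\mathrm{An}(Y)\subseteq\mathbf A$ and $X\sim Y$, it is ambiguous. ∎

**Proof of Lemma 3.** (a) Two members of a bucket are joined by possibly directed paths in both directions. By Fact 3(b), edges inside a bucket have no arrowheads. Every edge between buckets has an arrowhead, and by Fact 3(b) those with exactly one arrowhead form no directed cycle on the buckets. So a bucket order exists.

If $U\to V$ is in $\mathcal M$ and $V\in\mathbf K_i$, then the PAG edge has no arrowhead at $U$. So $U\in\mathbf A$, and $U$ is not in a later bucket. Hence $\mathbf U_i$ is ancestral.

(b) By Fact 3(b), the PAG has no edge $Y\ast\!\!\to W$ with $W\in\mathbf A$. A shortest collider path from $V$ to $Y$ in $\mathcal M[\mathbf A]$ is minimal. By Fact 2, its last interior vertex would give such an edge, so the path is a single edge. Likewise, $(U,W,Y)$ cannot be an unshielded collider, and Fact 1(d) gives the second claim.

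For (c) and (d) we use the following observation about $Q\in\mathbf E_i$ and $V\in\mathbf K_i$.

> (†) If $Q\sim V$, then the PAG contains $Q\ast\!\!\to V'$ for every $V'\in\mathbf K_i$. If it contains $Q\leftrightarrow V$, then it contains $Q\leftrightarrow V'$ for every $V'\in\mathbf K_i$.

The first claim follows from the bucket order and repeated use of Fact 3(a). If the second failed for some $V'$, there would be a possibly directed path from $Q$ through $V'$ to $V$, contradicting Fact 3(b).

(c) Take a shortest collider path in $\mathcal M[\mathbf U_i]$ from $U$ to the given member of $\mathbf K_i$. Let $Q$ be the vertex just before its first visit to $\mathbf K_i$. If $Q\ne U$, the next edge is bidirected in the PAG, by Fact 2 and the bucket order. In either case, (†) lets us continue from $Q$ directly to any $V\in\mathbf K_i$. This gives a collider path from $U$ to $V$ in $\mathcal M[\mathbf E_i\cup\{V\}]$. The claim follows from Fact 1(a) and (c).

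(d) A shortest collider path from $V'$ to $V$ in $\mathcal M[\mathbf U_i]$ has a last interior vertex $Q$. By Fact 2, the PAG edge between $Q$ and $V$ has an arrowhead at $Q$. So $Q\in\mathbf E_i$, and the edge is $Q\leftrightarrow V$. By (†), $\mathcal M$ has a bidirected edge from $Q$ to each member of $\mathbf K_i$. Each such edge comes from an inducing path with arrowheads at both ends, which is a bidirected path in $\mathcal G[\mathbf A]$. ∎

## D Completeness

The constructions use response variables in the sense of Balke and Pearl (1994).

**Lemma 4.** *Let $T,C,W$ be binary, with all values of $P(c\mid t)$ and $P(w\mid t,c)$ in $(2/5,3/5)$. There are mechanisms for $C$ and $W$ on the graph $T\to C\to W$, $C\leftrightarrow W$ such that, for each input $t$, the pair $(C,W)$ has law $P(c\mid t)P(w\mid t,c)$.*

*Proof.* The latent parent consists of independent variables $R_0,R_1$, where $R_s$ has law $P(C\mid T=s)$. Put $C=R_T$. Given input $t$ and $C=c$, the event $R_0\ne R_1$ has probability $\gamma=1-P(c\mid 1-t)>2/5$.

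On this event, $t$ is determined by $(C,R_0,R_1)$, and we let $W=w$ with probability $\frac12+\big(P(w\mid t,c)-\frac12\big)/\gamma$. This number lies in $(1/4,3/4)$. Off the event, $W$ is a fair coin. Averaging gives $P(w\mid t,c)$. ∎

### D.1 Proof of Theorem 2

In each case we find a DAG $\mathcal D$ on $\mathbf V$ that has every separation of $\mathcal G$. We use the fact that deleting edges preserves separations. Vertices not mentioned are isolated.

We then take a binary distribution $P$ that factorizes along $\mathcal D$, with generic conditional probabilities in $(2/5,3/5)$. By Fact 5, we may assume that $P$ is faithful to $\mathcal D$ and that any given nonzero rational function of these probabilities does not vanish. Finally, we realize $P$ by two admissible models whose graphs have the same separations as $\mathcal D$. Both models are then faithful. Mechanisms that we do not specify are the conditionals of $P$.

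**Case 1: $Y\in\mathbf B$.** Let $\mathcal D$ consist of the edges from $T$ to $\mathbf B$. The admissible graph is $\mathcal D$ together with $T\leftrightarrow Y$. Let the latent parent $\xi$ of $T$ and $Y$ have law $P(T)$, and put $T=\xi$. Draw $Y$ from $P(Y\mid T=\xi)$ with probability $\lambda$, and from $P(Y\mid T)$ otherwise.

Every $\lambda\in(0,1)$ yields $P$. The effect is $\lambda P(y)+(1-\lambda)P(y\mid t)$, which varies with $\lambda$.

**Case 2: $Y\notin\mathbf B$, and $C\sim Y$ for some child $C$.** Let $\mathcal D$ have the edges from $T$ to $\mathbf B\cup\{Y\}$ and the edge $C\to Y$. The subgraph of $\mathcal M$ with these adjacencies differs from $\mathcal D$ at most in the marks between $C$ and $Y$. In both graphs the only minimal collider paths are edges. Both are therefore MAGs, and by Fact 2 they have the same separations.

Replace $T\to Y$ in $\mathcal D$ by $T\leftrightarrow Y$ and $C\leftrightarrow Y$. The result is admissible and has MAG $\mathcal D$. Put $T=\xi$ as before, and generate $C$ as in Lemma 4. With probability $\lambda$, draw $Y$ from $P(Y\mid T=\xi,C)$. Otherwise generate it by Lemma 4 with $W=Y$. Every $\lambda$ yields $P$, and the effect is

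$$\lambda\,\mathrm{FD}_{C}(y\mid t)+(1-\lambda)P(y\mid t).\tag{9}$$

If $P(y\mid t,c)$ depends on $t$ but not on $c$, then $\mathrm{FD}_C(y\mid t)=P(y)\ne P(y\mid t)$. So $\mathrm{FD}_C(y\mid t)\ne P(y\mid t)$ for generic $P$, and (9) varies with $\lambda$.

**Case 3: (C1) holds and (C2) fails.**

*The graph $\mathcal D$.* We claim that there are an ambiguous variable $W$ and a directed path $\pi$ in $\mathcal M$, from a child to $Y$, that avoids $W$.

If a route exists, let $W$ be any ambiguous variable. By Lemma 2(a), $V_1\to\dots\to Y$ is directed in $\mathcal M$. If $V_1\notin\mathbf B$, prepend a child to which it is attached. This path avoids $W$, by Definition 2 and (C1).

If no route exists, there are at least two ambiguous variables. By Lemma 2(b), one of them, $X$, lies on a path $C'\to X\to Y$ in $\mathcal M$ with $C'\in\mathbf B$. Let $W$ be another.

Shorten $\pi$ so that its first vertex is its only child. Let $X\to Y$ be its last edge. By (C1), $X,W\notin\mathbf B$. Choose a child $C\sim W$, which may be the first vertex of $\pi$. Let $\mathcal D$ consist of $\pi$, the edges from $T$ to $\mathbf B$, and

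$$T\to Y,\qquad T\to W,\qquad C\to W,\qquad W\to Y.$$

*Variants of $\mathcal D$.* Call an ancestral graph a *variant* if it differs from $\mathcal D$ only in the marks on the three edges at $W$, contains $W\ast\!\!\to Y$, and has $(C,W,Y)$ as a non-collider. We show that all variants have the same separations.

In a variant, only $C$, $W$ and $Y$ can be colliders. A collider path with $C$ in its interior must be $(T,C,W)$, which is not minimal. A collider path with $W$ in its interior has $T$ as an endpoint next to $W$. It is not minimal either, since $T\to C$ or $T\to Y$ lets us skip $W$.

So the minimal collider paths other than edges are $(T,Y,X)$ and $(W,Y,X)$. Neither is inducing, so every variant is a MAG. By Fact 2, every variant has the same separations as $\mathcal D$.

*$\mathcal D$ has every separation of $\mathcal G$.* Let $\mathcal J$ be the subgraph of $\mathcal M$ with the adjacencies of $\mathcal D$. By Lemma 3(b), $(C,W,Y)$ is a non-collider. So $\mathcal J$ is a variant unless $Y\to W$ is in $\mathcal M$.

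Suppose $Y\to W$ is in $\mathcal M$. Then so are $T\to W$ and $W\to C$. If $W$ were attached to a child $C''$, then $C''\to W\leftarrow Y$ would contradict Lemma 3(b). By Lemma 1, a bidirected path inside $\mathrm{An}(W)$ therefore joins $T$ to $W$. Combine it with $Y\leftrightarrow T$ and an inducing path from $X$ to $Y$, which has an arrowhead at $Y$. This links $X$ and $W$ in $\mathrm{An}(W)$, so $X\to W$ is in $\mathcal M$.

Adding $X\to W$ to $\mathcal J$ gives a DAG contained in $\mathcal M$ in which $\mathrm{Pa}(W)=\mathrm{Pa}(Y)\cup\{Y\}$. Reversing such an edge $Y\to W$ gives a DAG with the same separations (Chickering, 1995). Deleting $X\to W$ then leaves a variant. In both situations, $\mathcal D$ has every separation of $\mathcal G$.

*First model: $W$ is a mediator.* In $\mathcal D$, replace $T\to Y$ by $T\leftrightarrow Y$, and replace $T\to W$ by $C\leftrightarrow W$. This graph is admissible. Its only inducing path with an interior vertex is $T\to C\leftrightarrow W$, so its MAG is $\mathcal D$.

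Put $T=\xi$, generate $(C,W)$ by Lemma 4, and draw $Y$ from $P(Y\mid T=\xi,W,X)$. This yields $P$, with effect

$$\theta_1=\sum_{w,x}P(w,x\mid t)\sum_{t'}P(t')P(y\mid t',w,x).$$

*Second model: $W$ is a confounder.* Let $\mathcal D'$ be the variant with $W\to T$, $W\to C$ and $W\to Y$. Then $P$ also factorizes along $\mathcal D'$. Replace $T\to Y$ in $\mathcal D'$ by $T\leftrightarrow Y$. This graph is admissible. Its only inducing path with an interior vertex is $W\to T\leftrightarrow Y$, so its MAG is $\mathcal D'$.

Let the latent parent of $T$ and $Y$ consist of independent $\xi_0,\xi_1$, where $\xi_s$ has law $P(T\mid W=s)$. Put $T=\xi_W$, and draw $Y$ from $P(Y\mid T=\xi_W,W,X)$. This also yields $P$, with effect

$$\theta_2=\sum_{w,x}P(w)P(x\mid t,w)\sum_{t'}P(t'\mid w)P(y\mid t',w,x).$$

*The effects differ.* Choose parameters of $\mathcal D$ so that $Y$ depends on $W$ alone and $W$ depends on $T$ alone, both nontrivially. Then $\theta_1=P(y\mid t)\ne P(y)=\theta_2$. Hence $\theta_1\ne\theta_2$ for generic $P$. This proves the first assertion of the theorem.

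**The equivalence.** If every admissible graph satisfying $\mathcal L$ meets the criterion, then (3) expresses the effect through $P$ and $\mathbf B$, so $\mathcal L$ is identifying. If some such graph does not meet it, the two models above satisfy $\mathcal L$, so $\mathcal L$ is not identifying. ∎

### D.2 Proof of Corollary 1

(a) Use the two models of Case 3 with $\mathbf V=\{T,C,X,W,Y\}$, $\mathbf B=\{C\}$ and $\pi=(C,X,Y)$. Both satisfy $C\perp Y\mid T,W,X$.

(b) Take a graph satisfying $\mathcal L$ and the weakened assumptions. By Section 3.4, adding $T\to Y$ preserves its separations. Apply Case 1 to the resulting graph and its full set of children. ∎

## E A sequential front-door condition

We split $T$ as in the single world intervention graphs of Richardson and Robins (2013). Obtain $\mathcal G^*$ from $\mathcal G$ by moving the directed edges out of $T$ to a new parentless vertex $T^*$. Give $T^*$ the uniform law and keep all mechanisms. The resulting distribution $P^*$ satisfies

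$$P^*(y\mid T^*=t)=P(y\mid do(t)),\qquad P^*(T\mid T^*)=P(T),\qquad P^*(\cdot\mid T=T^*=t)=P(\cdot\mid t).\tag{10}$$

Write $\perp^*$ for d-separation in $\mathcal G^*$. We use three implications, in which the sets appearing in each statement are disjoint.

- **(i) If $\mathbf X\perp T\mid\mathbf Z$, then $\mathbf X\perp^*\{T,T^*\}\mid\mathbf Z$.** An open path in $\mathcal G^*$, cut at its first visit to $\{T,T^*\}$, gives an open path in $\mathcal G$.
- **(ii) If $\mathbf X\perp\mathbf B\mid T,\mathbf Z$, then $\mathbf X\perp^*\mathbf B\cup\{T^*\}\mid T,\mathbf Z$.** A path can reach $T^*$ only through $\mathbf B$. An open path, cut at its first visit to $\mathbf B$, is open in $\mathcal G$.
- **(iii) If $\mathbf B\perp Y\mid T,\mathbf Z$, then $\mathbf B\perp^*T\mid T^*,\mathbf Z$.** An open path from $\mathbf B$ to $T$ avoids $T^*$ and has an arrowhead at $T$. Cut it at $Y$ if it visits $Y$, and otherwise append $T\leftrightarrow Y$. The result is open in $\mathcal G$ given $T,\mathbf Z$. This argument is from Shah et al. (2023).

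### Proof of Theorem 3

Put $\mathbf R=\mathbf B\cup\mathbf Z_0$. Recall that d-separation satisfies decomposition, weak union, contraction and intersection.

We first show by downward induction on $j$ that

$$\mathbf B\perp^*T\mid T^*,\mathbf Z_{<j}\qquad(1\le j\le\ell+1).\tag{11}$$

For $j=\ell+1$, this is (iii). Suppose it holds for $j+1$. By (4), (i), (ii) and weak union, either

$$\mathbf Z_j\perp^*T\mid T^*,\mathbf B,\mathbf Z_{<j}\qquad\text{or}\qquad\mathbf Z_j\perp^*\mathbf B\mid T,T^*,\mathbf Z_{<j}.$$

In each case, intersection with the induction hypothesis gives (11) for $j$. By (i), we also have $\mathbf Z_0\perp^*T\mid T^*$. Contraction with (11) for $j=1$ gives $\mathbf R\perp^*T\mid T^*$.

Next, either alternative in (4) gives $\mathbf Z_j\perp^*T^*\mid T,\mathbf B,\mathbf Z_{<j}$, by (i) or (ii) and weak union. Similarly, (ii) gives $Y\perp^*T^*\mid T,\mathbf B,\mathbf Z_{<\ell+1}$. Repeated contraction and decomposition give $Y\perp^*T^*\mid T,\mathbf R$.

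By these two separations and (10),

$$P^*(\mathbf r\mid T=t',T^*=t)=P(\mathbf r\mid t),\qquad P^*(y\mid\mathbf r,T=t',T^*=t)=P(y\mid\mathbf r,t').$$

Multiplying these by $P(t')$ and summing over $t'$ and $\mathbf r$ gives $P(y\mid do(t))=\mathrm{FD}_{\mathbf R}(y\mid t)$. ∎

## F Hardness with dependences

Deciding whether a planar graph $F$ is 3-colorable is NP-complete (Garey et al., 1976). A proper coloring $\kappa$ of $F$ with colors $\{0,1,2,3\}$ can be found in polynomial time (Robertson et al., 1996). We construct an instance in which the effect is determined if and only if $F$ is not 3-colorable.

**The instance.** The admissible graph $\mathcal G_\kappa$ has as vertices $T$, $Y$, the children $C_0,\dots,C_3$, and the vertices of $F$. Its edges are:

- $T\to C_j$ for all $j$, together with $C_0\to Y$ and $T\leftrightarrow Y$;
- $C_j\to D$ for all $j$, and $C_{\kappa(D)}\leftrightarrow D$, for each vertex $D$ of $F$;
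- $D\leftrightarrow D'$ for distinct vertices that are not adjacent in $F$.

An interior vertex of an inducing path is a collider and has an outgoing edge, so it is some $C_j$. No edge joins two of the $C_j$. So the only inducing paths other than edges are $T\to C_j\leftrightarrow D$ and $D\leftrightarrow C_j\leftrightarrow D'$. In the second, $D$ and $D'$ have the same color and are already joined by an edge.

Hence the MAG is the same for all proper colorings $\kappa$. In it, $D\sim T$ and $D\not\sim Y$, and $D\sim D'$ exactly when $D,D'$ are not adjacent in $F$.

**If $F$ is 3-colorable, the effect is not determined.** Let $\kappa'$ be a proper coloring with colors $1,2,3$. Adding $C_0\leftrightarrow Y$ to $\mathcal G_{\kappa'}$ creates only one new inducing path with an interior vertex, namely $T\to C_0\leftrightarrow Y$. So the MAG is unchanged.

Take a model on $\mathcal G_{\kappa'}$ with binary observed and latent variables and generic conditional probabilities in $(2/5,3/5)$. Its distribution $P$ is faithful by Fact 5. It also satisfies $\mathrm{FD}_{C_0}(y\mid t)\ne P(y\mid t)$, because this inequality holds when $T$ and $Y$ depend nontrivially on their latent parent and $Y$ ignores $C_0$.

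Replace the mechanisms of $T,C_0,Y$ by those of Case 2 in Appendix D. The other variables depend on these three only through $T$ and $C_0$, and share no latent parent with them. So $P$ is unchanged, while the effect (9) varies with $\lambda$.

**If $F$ is not 3-colorable, the effect is determined.** Let $\mathcal H$ be any admissible graph with the same separations as $\mathcal G_\kappa$. By Lemma 1, each vertex $D$ of $F$ is attached in $\mathcal H$ to some $C_j$. Choose one and give $D$ the color $j$.

Two vertices $D,D'$ of the same color are linked in $\mathrm{An}(D,D')$, so they are not adjacent in $F$. The coloring is therefore proper and must use all four colors. In particular, some $D$ is attached to $C_0$. Then $\mathcal H$ contains neither $C_0\leftrightarrow T$ nor $C_0\leftrightarrow Y$, since either edge would link $D$ and $Y$ in $\mathrm{An}(D,Y)$.

It remains to find the ancestors of $Y$ in $\mathcal H$.

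- Every variable is a descendant of $T$, so $T$ has no parents.
- The only variables $V$ with $V\sim Y$ are $T$ and $C_0$. By Assumptions 1 and 3, $C_0$ is the only parent of $Y$.
- For each vertex $D$ of $F$, we have $C_0\sim D\sim C_1$ and $C_0\perp C_1\mid T$. By Fact 1(d), $D\notin\mathrm{An}(C_0)$. So $T$ is the only parent of $C_0$.

Thus $\mathcal H[\mathrm{An}(Y)]$ is exactly $T\to C_0\to Y$ with $T\leftrightarrow Y$. In every such model the effect is $\mathrm{FD}_{C_0}$ (Pearl, 1995). This proves Theorem 4. ∎

In these last instances (C1) fails, since $C_0\sim Y$. They are therefore examples in which dependences identify an effect that independences alone do not.
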